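# Boundary flows and efforts for differential operator Dirac structures in several space variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an interval, a Dirac structure given by a coprime pair of constant coefficient differential operators always has boundary variables, and a signature decides whether they split into flows and efforts. We determine what happens for such pairs on half-spaces of $\mathbb R^N$. Boundary variables with a constant power form exist on one generic half-space exactly when they exist on all noncharacteristic ones, and exactly when the structure has a first-order lossless model without hidden waves. If the symbol never loses rank, the structure is isomorphic to a first-order one on every open set, and the one-dimensional signature test remains exact on noncharacteristic half-spaces. On a general half-space, signatures decide the splitting for $N=2$, a parity condition must be added for $N=3$, and vanishing signatures always suffice for $2^{N-2}$ copies of the structure. For $N\ge3$ the structure of linear Rossby waves has no independent differential boundary flows and efforts on any smooth bounded domain.

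## 1. Introduction

A distributed port-Hamiltonian system exchanges power with its surroundings through boundary flows and efforts. These were obtained from Stokes' theorem by van der Schaft and Maschke (2002), and for skew-adjoint operators on an interval by Le Gorrec et al. (2005). Using the two-variable calculus of Willems and Trentelman (1998), van der Schaft and Maschke (2021) treated *pairs* of operators on an interval; see also Maschke and van der Schaft (2023). They obtained a boundary map and a constant symmetric matrix, whose signature decides whether the variables at one end point split into flows and efforts. They also suggested that much of the theory extends to higher dimensions.

In several space variables, Skrepek (2021) treats first-order operators with a block structure. Brugnoli et al. (2023) and Bendimerad-Hohl et al. (2024) allow more general operators, but take a factorized Green identity as a hypothesis. Fluxes and boundary terms for general constant coefficient systems are constructed by Pillai and Willems (2002) and van der Schaft and Rapisarda (2013). These results do not decide when the boundary power is a product of independent flows and efforts.

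We answer this question for all coprime constant coefficient pairs and all half-spaces. Theorem 7 shows that, for generic normals, the existence of a boundary map is a property of the bulk equations: they must have a first-order lossless model without hidden waves. Any obstruction comes from a loss of rank of the symbol in codimension two. Under the maximal rank assumption of van der Schaft and Maschke (2021), Theorem 9 extends their signature test, with explicit boundary variables, to noncharacteristic half-spaces of every dimension. Without that assumption a new obstruction appears from dimension three on. No signature detects it, and finitely many copies of the system cancel it (Theorems 11 and 12).

The closest earlier work on the algebraic side is Ruba and Yang (2025), on stabilizer states of lattice spin systems. They attach a boundary form and a Witt class to a Lagrangian module over Laurent polynomials with finite coefficients. Lemma 3 below is the counterpart of their boundary-to-bulk map.

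## 2. Hermitian forms over polynomial rings

For a real rational matrix write $A^*(s)=A^\top(-s)$. Let $R'=\mathbb R[\sigma_1,\dots,\sigma_n]$, with fraction field $k$. An irreducible $\pi\in R'$ is *self-conjugate* if $\pi^*=\pm\pi$, and a subscript $\pi$ denotes localization at the prime $(\pi)$. We write $Q=\begin{bmatrix}0&I\\ I&0\end{bmatrix}$ in any even size. A form congruent to $Q$ is *hyperbolic*.

Let $\Sigma$ be a nondegenerate Hermitian form on $k^r$. A *lattice* is a finitely generated $R'$-submodule $Y$ spanning $k^r$. Its dual is $Y^\vee=\{v:\Sigma(Y,v)\subset R'\}$. It is *integral* if $Y\subset Y^\vee$ and *self-dual* if $Y=Y^\vee$. The same terms apply over $R'_\pi$ for self-conjugate $\pi$. We use two elementary facts.

**(L1)** The dual depends only on the localizations $Y_\pi$. Hence $Y^\vee$ is self-dual if $Y$ and $Y^\vee$ agree at every $\pi$.

**(L2)** If a self-dual $R'_\pi$-lattice $Y_1$ exists, then every maximal integral $R'_\pi$-lattice $Y$ is self-dual. Indeed, $Y+(Y_1\cap Y^\vee)$ is self-dual by the modular law.

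The fixed field of $*$ is $k_0=\mathbb R(\tau,\sigma_2/\sigma_1,\dots,\sigma_n/\sigma_1)$, where $\tau=\sigma_1^2$. Let $\mathbf I$ be the ideal of even-dimensional forms in its Witt ring. For (Q1) and (Q2) below see Scharlau (1985), and for (Q3) see Elman et al. (2008, §35).

**(Q1)** (Jacobson) The diagonal Hermitian form $\langle a_1,\dots,a_r\rangle$ is hyperbolic if and only if the quadratic form $\langle1,-\tau\rangle\otimes\langle a_1,\dots,a_r\rangle$ over $k_0$ is.

**(Q2)** (Pfister) A quadratic form with signature zero at every ordering has finite order in the Witt ring, and this order is a power of two.

**(Q3)** Since $k_0$ has transcendence degree $n$ over $\mathbb R$, the ideal $\mathbf I^{n+1}$ is torsion free.

The next proposition adapts classical arguments to the involution $\sigma\mapsto-\sigma$. Part (i) uses Hermite reduction, cf. Djoković (1976). Part (ii) is an analogue of a theorem of Ojanguren (1978) on quadratic forms, and follows the method of Horrocks and Quillen, cf. Lam (2006).

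**Proposition 1.** *Suppose that $\Sigma$ has a self-dual lattice $Y$.*

*(i) $\Sigma$ is congruent over $k$ to a real symmetric matrix.*

*(ii) If $Y$ is free and this matrix is indefinite, then $Y$ has a basis with constant Gram matrix.*

*Proof.* Put $u=\sigma_n$ and $R''=\mathbb R[\sigma_1,\dots,\sigma_{n-1}]$, with fraction field $k''$.

(i) We use induction on $n$, assuming only that there is a self-dual lattice at each self-conjugate $\pi$. The case $n=0$ is trivial.

Any $k''[u]$-lattice is self-dual at all but finitely many primes. At an exceptional self-conjugate prime, replace its localization by a self-dual one. At an exceptional pair $\pi,\pi^*$, keep one localization and replace the other by its dual. This gives a self-dual $k''[u]$-lattice. Primitive isotropic vectors split off hyperbolic planes, so we may assume that it is anisotropic.

Every anisotropic $k''[u]$-lattice satisfies $r\min_{v\neq0}\deg\Sigma(v,v)\le\deg\det\Sigma$. To see this, project orthogonally to a minimizing vector $v$. Each nonzero projected vector $w$ has a lift $w+cv$ with $\deg c<0$, so $\deg\Sigma(w,w)\ge\deg\Sigma(v,v)$. Induction on $r$ gives the inequality. In a self-dual lattice we therefore find $v$ with $\Sigma(v,v)\in k''\setminus\{0\}$, and split it off. Thus $\Sigma$ is congruent to a form $\Sigma''$ over $k''$.

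It remains to check the hypothesis for $\Sigma''$. Let $\pi\in R''$ be self-conjugate and let $Y_0$ be a maximal integral $R''_\pi$-lattice. By maximality, $\pi$ annihilates $Y_0^\vee/Y_0$, and $\pi\Sigma''$ induces an anisotropic form on this space over the residue field $\kappa$. Comparison of leading coefficients shows that the form stays anisotropic over $\kappa(u)$. So $Y_0$ stays maximal over $R'_\pi$, and is self-dual by (L2).

(ii) Let $S(\sigma)$ be a Gram matrix of $Y$, and put $S_0=S(0)$. The invertible Hermitian matrices $S(i\xi)$, $\xi\in\mathbb R^n$, all have the same signature. By (i), $S=G^*S_0G$ with $G\in GL_r(R'[1/d])$. After a linear change of variables we can take $d=d^*$ monic in $u$ and divisible by $u$. It suffices to show that $S$ is congruent over $R'$ to $S|_{u=0}$, and then to repeat the argument.

Let $R''_+$ be the even part of $R''$, let $\mathfrak m$ be a maximal ideal of $R''_+$, and put $\mathcal A=R''_{\mathfrak m}$. This ring has one maximal ideal, or two that are exchanged by $*$. Use $G$ to glue the form $S$ on the affine $u$-line to the form $S_0$ on $\mathbb P^1_{\mathcal A}\setminus\{d=0\}$. We obtain a vector bundle $\mathcal E$ with a unimodular Hermitian form. Over a residue field $\kappa$ of $\mathcal A$ we have $\mathcal E_\kappa=\bigoplus\mathcal O(d_i)$. Here $\sum d_i=0$, because $\det G^*\det G$ is constant.

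Suppose that $\mathcal E_\kappa$ is not trivial. In the fibre $\kappa^r$ at infinity, the summands with $d_i>0$ span a nonzero subspace $U_+$, and those with $d_i\ge0$ span a proper subspace $U_0$. There is a real $S_0$-isotropic vector $w$ with
$$w\notin U_0,\qquad w^\top S_0U_+\neq0 .$$
For $r\ge3$ this holds because the real isotropic cone is not contained in two hyperplanes. For $r=2$ we have $U_+=U_0$, and one of the two isotropic directions will do.

Complete $w$ to a real hyperbolic pair $v,w$. In the frame at infinity replace these vectors by $-u^{-1}v$ and $uw$, keeping their orthogonal complement. The Gram matrix is unchanged, so we get a bundle $\mathcal E'$ of the same kind.

A global section of $\mathcal E'_\kappa(-\infty)$ is a section of $\mathcal E_\kappa$ whose value at infinity is a multiple of $w$. That value lies in $U_0$, so it vanishes, and the section belongs to $\mathcal E_\kappa(-\infty)$. As a section of the latter bundle, its value at infinity is orthogonal to $w$. But the values of all sections of $\mathcal E_\kappa(-\infty)$ fill $U_+$. Hence
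$$h^0(\mathcal E'_\kappa(-\infty))<h^0(\mathcal E_\kappa(-\infty)).$$

After finitely many steps the bundle is trivial over $\kappa$, and by self-duality over every residue field of $\mathcal A$. By cohomology and base change it is trivial. Its Gram matrix in a global frame does not depend on $u$. Thus $S=P^*S_1P$ with $P\in GL_r(\mathcal A[u])$ and $S_1$ over $\mathcal A$.

Finally let $\alpha,\beta$ be indeterminates fixed by $*$, and display only the argument $u$. The elements $c\in R''_+$ for which $S((\alpha+c\beta)u)$ and $S(\alpha u)$ are congruent over $R'[\alpha,\beta]$ form an ideal. Choose $c\notin\mathfrak m$ with $P\in GL_r(R'[1/c])$. For large $j$, the matrix $P(\alpha u)^{-1}P((\alpha+c^j\beta)u)$ and its inverse are polynomial, so $c^j$ lies in the ideal. As $\mathfrak m$ was arbitrary, the ideal contains $1$. Now set $\alpha=0$ and $\beta=1$. ∎

## 3. Differential operator Dirac structures over a half-space

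Let $N\ge2$ and $R=\mathbb R[s_1,\dots,s_N]$, with fraction field $K$. Consider
$$F(\partial)f+E(\partial)e=0,\qquad F,E\in R^{q\times m},\qquad FE^*+EF^*=0. \tag{1}$$
Throughout, the pair is assumed to be *coprime*, meaning that
$$\Theta=\{s\in\mathbb C^N:\operatorname{rank}[F(s)\ \ E(s)]<m\}$$
has codimension at least two. The maximal rank assumption is the case $\Theta=\emptyset$. Write $w=(f,e)$, and let $\mathcal D(\Omega)$ be the space of $L^2$ solutions of (1) on $\Omega$. The space $\Lambda=\ker_K[F\ E]$ is its own orthogonal companion for the form $w_1^*Qw_2$.

Fix a real vector $\nu\ne0$ and the half-space $\Omega=\Omega_\nu=\{z:\nu\cdot z<0\}$, with boundary $\Gamma$. Choose linear coordinates $(y,x)$ with $x=\nu\cdot z$. Let $\sigma$ and $t$ stand for $\partial_y$ and $\partial_x$. Then $R=R'[t]$, with $n=N-1$.

A **boundary map** consists of polynomial matrices $M,Z$ with $[F\ E]M=0$ and an invertible real symmetric matrix $\Sigma$, subject to the following requirement. The $L^2$ closure of
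$$\mathcal G=\{(M(\partial)\ell|_\Omega,\ Z(\partial)\ell|_\Gamma):\ell\in C_c^\infty(\mathbb R^N)\}$$
is the graph of a map $w\mapsto b$ that is densely defined in $\mathcal D(\Omega)$, and it is a Dirac structure for
$$\int_\Omega w_1^\top Qw_2-\int_\Gamma b_1^\top\Sigma b_2 .$$
If $\Sigma=Q$, the two halves of $b=(f_\partial,e_\partial)$ are called **boundary flows and efforts**. They satisfy $\int_\Omega e^\top f=\int_\Gamma e_\partial^\top f_\partial$.

A differential boundary condition $C(\partial)w|_\Gamma=0$, with $C$ polynomial, is **lossless** if the solutions of (1) in $C_c^\infty(\overline\Omega)$ that satisfy it have a Dirac structure as their $L^2$ closure. In other words, it defines an essentially skew-adjoint relation.

Both notions are governed by one Hermitian form. Let the columns of $M_0$ be a basis of $\Lambda\cap k[t]^{2m}$, and let $M_0^-$ be a left inverse over $k[t]$. By coprimeness, $[F\ E]$ and $M_0^*Q$ have the same row module over $k[t]$. Since $M_0^*QM_0=0$, there is a factorization
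$$M_0^\top(-\sigma,\zeta)\,Q\,M_0(\sigma,\eta)=(\zeta+\eta)\,Z_0^\top(-\sigma,\zeta)\,\Sigma_\nu(\sigma)\,Z_0(\sigma,\eta). \tag{2}$$
We take it minimal: $\Sigma_\nu=\Sigma_\nu^*\in GL_r(k)$, and the coefficient matrix of $Z_0$ with respect to $t$ has full row rank. This determines the **boundary form** $\Sigma_\nu$ up to congruence over $k$.

Complexify and take the Fourier transform in $y$, so that $\sigma=i\xi$. We always discard the null set of $\xi$ at which one of the finitely many identities or ranks over $k$ in use fails. Let $\mathcal D_\xi$ be the space of $L^2$ solutions on $x<0$. We claim that there is a bounded surjection $\beta_\xi:\mathcal D_\xi\to\mathbb C^r$ with $\beta_\xi(M_0\ell)=(Z_0\ell)(0)$ for test functions $\ell$, and
$$\int_{-\infty}^0\bar w_1^\top Qw_2\,dx=\overline{\beta_\xi w_1}^{\,\top}\Sigma_\nu(i\xi)\,\beta_\xi w_2 . \tag{3}$$

For $w_j=M_0\ell_j$, identity (3) is (2). If $(Z_0\ell)(0)=0$, it follows that the extension $w^\circ$ of $M_0\ell|_{x<0}$ by zero solves the equations on the whole line. So $w^\circ=M_0M_0^-w^\circ$. Mollifying with kernels supported in $x<0$ shows that $w^\circ$ is orthogonal to $\mathcal D_\xi$. Hence the pairing of $w\in\mathcal D_\xi$ with $M_0\ell$ depends only on $(Z_0\ell)(0)$, and this defines $\beta_\xi w$.

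Every element of $\mathcal D_\xi$ is now the sum of some $M_0\ell$ and an element of $\ker\beta_\xi$. Elements of this kernel extend by zero to solutions on the line, so they are mutually orthogonal by Plancherel's theorem. This proves (3), and leads to the following.

**Proposition 2.** *(i) A boundary map with matrix $\Sigma$ exists on $\Omega_\nu$ if and only if $\Sigma_\nu$ is congruent to $\Sigma$ over $k$.*

*(ii) Boundary flows and efforts exist if and only if a lossless differential boundary condition exists, and if and only if $\Sigma_\nu$ is hyperbolic.*

*Proof.* (i) Suppose that $\Sigma_\nu=G^*\Sigma G$. Take $M=dM_0$ and $Z=dGZ_0$, where $d\in R'$ clears denominators. Then $\mathcal G$ is isotropic. Testing with product functions shows that $\mathcal G^\perp$ consists of the pairs with
$$\hat w(\xi)\in\mathcal D_\xi,\qquad \hat b(\xi)=G(i\xi)\beta_\xi\hat w(\xi)\qquad\text{for almost all }\xi .$$
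This is a graph, and it is isotropic by (3). Hence $\mathcal G^\perp=\overline{\mathcal G}$. If $v$ is orthogonal to all $M\ell$, then $(v,0)\in\mathcal G^\perp$, so $v$ is orthogonal to $\mathcal D(\Omega)$ by (3). This gives density.

Conversely, given a boundary map, write $M=M_0T$ over $k[t]$. For $w$ in the closure of the functions $M\ell$, the vector $\beta_\xi\hat w(\xi)$ lies in the column space of the coefficient matrix of $Z_0T$. By density, that matrix has full row rank. So does the coefficient matrix of $Z$. Otherwise $c^*Z=0$ for a nonzero polynomial vector $c(\sigma)$, and the pairs $(0,\Sigma^{-1}c(\partial_y)\varphi)$ would lie in the graph $\mathcal G^\perp$.

Isotropy of $\mathcal G$ now says that $(Z,\Sigma)$ and $(Z_0T,\Sigma_\nu)$ are minimal factorizations of the same two-variable matrix. Hence the two forms are congruent.

(ii) Given $C$, let $U\subset k^r$ be the image, under the coefficient matrix of $Z_0$, of the kernel of the coefficient matrix of $CM_0$. Let $\mathcal C$ be the set of solutions in $C_c^\infty(\overline\Omega)$ that satisfy the boundary condition. They have $\beta_\xi\hat w\in U(i\xi)$.

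The set $\mathcal C$ contains $dM_0\ell$ whenever the normal jet of $\ell$ on $\Gamma$ is $c(\partial_y)\varphi$, with $c$ a polynomial vector in that kernel. Hence
$$\mathcal C^\perp=\{w\in\mathcal D(\Omega):\beta_\xi\hat w\in U^\perp(i\xi)\text{ for almost all }\xi\}.$$
The condition is lossless exactly when $\mathcal C$ and $\mathcal C^\perp$ are both isotropic, that is, when $U=U^\perp$. Every subspace $U=\ker C_0$ occurs, with $C=dC_0Z_0M_0^-$ for suitable $d$. Together with (i) this proves (ii). ∎

## 4. First-order models and boundary maps

Let $\mu(s)$ be the vector of Plücker coordinates of $\Lambda$, scaled to have coprime polynomial entries. For $q=m$ these are, up to sign, the maximal minors of $[F\ E]$. Call $\nu$ **noncharacteristic** if the homogeneous part of $\mu$ of highest degree does not vanish at $\nu$.

Call $\nu$ **generic** if, in addition, projection along $\nu$ maps the codimension two part of $\Theta$ birationally onto its image. This means that the corresponding primes of $R$ have distinct contractions to $R'$, with unchanged residue fields. By Noether normalization and the primitive element theorem, all $\nu$ outside a proper algebraic set are generic.

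A **first-order model** of (1) consists of a matrix $H(s)=H_0+\sum_js_jH_j=-H^*(s)$ and a constant finite-dimensional Dirac structure $\mathcal D_0$, such that eliminating $\chi$ over $K$ from
$$\big((f,-H\chi),\,(e,\chi)\big)\in\mathcal D_0 \tag{4}$$
gives $\Lambda$. Smooth solutions of (4) satisfy the local power balance
$$2e^\top f=\sum_j\partial_j(\chi^\top H_j\chi).$$

The *hidden space* at $s\in\mathbb C^N$ consists of the vectors $\chi$ that solve (4) at $s$ with $f=e=0$. Its generic dimension counts gauge freedom. A jump along a hypersurface is a family of waves with its own dispersion relation, invisible at the ports. The model has **no hidden waves** if the dimension is constant off an algebraic set of codimension at least two.

Both notions are invariant under constant $Q$-orthogonal changes of $w$. Write $\mathcal D_0$ as a skew-symmetric map with independent effort constraints, and add the multipliers to $\chi$. This brings any model to the form
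$$\begin{bmatrix}f\\0\end{bmatrix}=\begin{bmatrix}h_0&-g^*\\ g&h\end{bmatrix}\begin{bmatrix}e\\ \chi\end{bmatrix},\qquad h_0^*=-h_0,\quad h^*=-h, \tag{5}$$
with hidden spaces of the same dimensions.

Conversely, any polynomial system (5) can be reduced to first order. If its matrix has degree at least two, the top degree part is a sum of terms $U_2^*U_1-U_1^*U_2$, with rows $U_1,U_2$ of lower degree. Replace $H'+U_2^*U_1-U_1^*U_2$ by
$$\begin{bmatrix}H'&-U_1^*&-U_2^*\\ U_1&0&1\\ U_2&-1&0\end{bmatrix}$$
and repeat. This is Higman's linearization trick. The new variables are differential expressions in the old ones, so the solutions and hidden spaces are preserved. A first-order system (5) is plainly of the form (4).

Thus a model without hidden waves exists exactly when $\Lambda$ has a polynomial representation (5) in which $[g\ h]$ has constant rank off codimension two.

### 4.1 The state space in the normal direction

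Let $\nu$ be noncharacteristic. As $t\to\infty$, the space $\Lambda(\sigma,t)$ tends to a constant Dirac structure that does not depend on $\sigma$. After a constant $Q$-orthogonal change of $w$, this limit is the graph of a matrix $D=-D^\top$. We call such coordinates *adapted* to $\nu$.

Then $\Lambda$ is the graph $f=Je$ of a rational matrix $J=-J^*$, with $J\to D$. The Plücker coordinate $p$ of the $e$-block can be taken monic in $t$. It is the least common denominator of the minors of $J$, so $p^*=\pm p$ and $pJ$ is polynomial.

Following Fuhrmann (1976), put
$$V=k[t]^m/\{e:Je\in k[t]^m\},\qquad \Sigma([u],[v])=\operatorname{Res}\,u^*Jv,$$
where $\operatorname{Res}$ is the coefficient of $t^{-1}$ in the expansion at infinity. This is a nondegenerate Hermitian form over $k$. Let $A$ be multiplication by $t$, and let $B:k^m\to V$ be the quotient map. With adjoints taken with respect to $\Sigma$,
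$$A^*=-A,\qquad J=D+B^*(t-A)^{-1}B,$$
and the pair $(A,B)$ is controllable.

Write $M_0=(M_f,M_e)$. The columns of $M_e$ vanish in $V$, so $Z_0=(t-A)^{-1}BM_e$ is polynomial in $t$. Substituting $BM_e=(t-A)Z_0$ and $M_f=DM_e+B^*Z_0$ gives (2) with the form $\Sigma$. The factorization is minimal, because a functional that annihilates $Z_0$ also annihilates $(t-A)^{-1}B$. Hence $\Sigma$ is the boundary form $\Sigma_\nu$.

The image $X$ of $R^m$ in $V$ is a lattice, since $p$ is monic. For any $A$-invariant lattice $Y$, division by $p$ gives
$$[v]\in Y^\vee\iff u^*Jv\in p^{-1}R+k[t]\quad\text{for all }[u]\in Y. \tag{6}$$
In particular $X\subset X^\vee$. A **state lattice** is a self-dual $A$-invariant lattice containing $X$.

**Lemma 3.** *The $R$-module $X^\vee/X$ embeds in $\operatorname{coker}[F\ E]=R^q/[F\ E]R^{2m}$ and is supported in $\Theta$. If $q=m$, the embedding is an isomorphism.*

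*Proof.* For $[e]\in X^\vee$, write $Je=f+u$ with $f\in k[t]^m$ and $u\in p^{-1}R^m$. Then
$$Ff+Ee=-Fu\in k[t]^q\cap p^{-1}R^q=R^q,$$
and the class of this vector in the cokernel depends only on $[e]$. The class vanishes exactly when $(f,e)$ differs from an element of $R^{2m}$ by an element of $\Lambda$, that is, when $[e]\in X$. By Cramer's rule every $m\times m$ minor of $[F\ E]$ annihilates it.

If $q=m$, each $c\in R^m$ equals $Ff+Ee$ with $f,e$ over $k[t]$. Since $\det F$ is a constant multiple of $p$, we get $Je-f=-F^{-1}c\in p^{-1}R^m$. So $[e]\in X^\vee$. ∎

**Lemma 4.** *If $\nu$ is generic and $\Sigma_\nu$ is congruent to a constant matrix, then there is a state lattice.*

*Proof.* Choose $Y$ maximal among the integral $A$-invariant lattices containing $X$. The module $T=Y^\vee/Y$ carries the form $\Sigma$ modulo $R'$. By maximality it has no nonzero $R$-submodule on which this form vanishes. By (L1) it suffices to show that $T_\pi=0$ for all $\pi$.

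Suppose that $T_\pi\ne0$, and let $T(\pi)\neq0$ be the submodule of $T$ annihilated by powers of $\pi$. The values of the form on $T(\pi)$ are annihilated by powers of both $\pi$ and $\pi^*$. They are not all zero, so $\pi$ is self-conjugate. These values inject into $k/R'_\pi$, so $T_\pi$ has no nonzero isotropic $R$-submodule either.

A prime $P$ over $\pi$ in the support of $T$ has height two, because $R/(p)$ is finite over $R'$. By Lemma 3 it belongs to a component of $\Theta$. By genericity it is unique, and has the same residue field as $\pi$. The form on $T_\pi$ is nondegenerate, so $P^*=P$.

Let $j$ be minimal with $P^jT_\pi=0$. If $j\ge2$, then $P^{j-1}T_\pi$ is isotropic. Hence $j=1$, and $T_\pi$ is a vector space over the common residue field. Every $R'_\pi$-submodule of $T_\pi$ is therefore an $R$-submodule. So $Y_\pi$ is maximal among *all* integral $R'_\pi$-lattices. A constant form has a self-dual lattice, so (L2) gives $T_\pi=0$, a contradiction. ∎

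**Lemma 5.** *A state lattice gives a first-order model without hidden waves.*

*Proof.* Let $y_1,\dots,y_a$ generate the lattice over $R'$, and let $\varepsilon_j$ be the unit vectors of $k^m$. In (5) take
$$h_0=D,\qquad g_{ij}=-\Sigma(y_i,B\varepsilon_j),\qquad h_{ij}=t\,\Sigma(y_i,y_j)-\Sigma(y_i,Ay_j).$$
These entries lie in $R$, and $h^*=-h$. With $b=\sum y_i\chi_i$, equations (5) become
$$(t-A)b=Be,\qquad f=De+B^*b, \tag{7}$$
so they represent $\Lambda$.

By controllability, $[g\ h]$ has rank $r=\dim V$ over $K$ and modulo every prime of $k[t]$. The remaining height one primes of $R$ are generated by irreducible $\pi\in R'$. By self-duality, the coefficient $(\Sigma(y_i,y_j))$ of $t$ in $h$ has rank $r$ modulo each such $\pi$. So the rank of $[g\ h]$ drops on no hypersurface. ∎

**Lemma 6.** *A first-order model without hidden waves gives a state lattice for every noncharacteristic $\nu$.*

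*Proof.* Write the model as (5) in coordinates adapted to $\nu$, with $h$ of size $a$. Every $e\in K^m$ occurs in $\Lambda$, so $\operatorname{im}g\subset\operatorname{im}h$ over $K$. Define a skew-Hermitian form on $\operatorname{im}h$ by $\{c,h\chi\}=c^*\chi$. Then
$$e^*Je'=e^*h_0e'+\{ge,ge'\}.$$

Let $\mathcal O$ be any $*$-invariant localization of $R$ that is a principal ideal domain. As there are no hidden waves, $[g\ h]$ maps $\mathcal O^{m+a}$ onto $\mathcal O^a\cap\operatorname{im}h$. For $c=ge+h\chi$ and $c'=ge'+h\chi'$ over $\mathcal O$ we have
$$\{c,c'\}\equiv e^*Je'\pmod{\mathcal O}. \tag{8}$$
Taking $\mathcal O=k[t]$, we get a surjection $\phi:k[t]^a\cap\operatorname{im}h\to V$ with $\phi(ge+h\chi)=[e]$. It is well defined, since $ge+h\chi=0$ implies $Je=h_0e-g^*\chi$.

Put $\mathcal W=R^a\cap\operatorname{im}h$ and $Y=\phi(\mathcal W)$. This is an $A$-invariant lattice containing $X$. Apply (8) to the localization at each pair of conjugate height one primes. This gives $p\{c,c'\}\in R$ for $c,c'\in\mathcal W$, so $Y$ is integral by (6).

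Now let $\phi(\gamma)\in Y^\vee$. Fix $\pi$ and put $\mathcal S=R'_\pi[t]$. By (6) and (8), the functional $\{\gamma,\cdot\}$ maps $\mathcal W_\pi$ into $p^{-1}\mathcal S+k[t]$. The module $\mathcal W_\pi$ is the kernel of a map of free $\mathcal S$-modules, and $\mathcal S$ has global dimension two. So $\mathcal W_\pi$ is projective, and the functional is a sum of one with values in $p^{-1}\mathcal S$ and one with values in $k[t]$.

The second extends linearly to the direct summand $k[t]^a\cap\operatorname{im}h$ of $k[t]^a$. It therefore has the form $c\mapsto-\chi^*c=\{h\chi,c\}$ with $\chi\in k[t]^a$. Replace $\gamma$ by $\gamma-h\chi$, which does not change $\phi(\gamma)$. Evaluation on the columns of $h$ then shows that the entries of $\gamma^*$ lie in $p^{-1}\mathcal S\cap k[t]=\mathcal S$. Hence $\phi(\gamma)\in Y_{\pi^*}$.

Thus $Y$ and $Y^\vee$ agree at every height one prime, and $Y^\vee$ is a state lattice by (L1). ∎

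We arrive at the main result.

**Theorem 7.** *For a coprime pair (1) the following are equivalent.*

*(a) There is a first-order model without hidden waves.*

*(b) There is a boundary map on $\Omega_\nu$ for every noncharacteristic $\nu$.*

*(c) There is a boundary map on $\Omega_\nu$ for one generic $\nu$.*

*They hold whenever $\Theta$ is empty or has codimension at least three. Given a boundary map on $\Omega_\nu$, boundary flows and efforts exist there if and only if its matrix has signature zero.*

*Proof.* Lemma 6 and Propositions 1(i) and 2 give (a)⇒(b). Generic normals exist, so (b)⇒(c). Proposition 2 and Lemmas 4 and 5 give (c)⇒(a).

If $\Theta$ has no component of codimension two, then $X^\vee/X$ vanishes at every $\pi$ by Lemma 3. So $X^\vee$ is a state lattice by (L1), and Lemma 5 gives (a). The last assertion follows from Proposition 2. ∎

**Example 8 (Effort constraints).** Consider $f=Je+G^*\lambda$ and $Ge=0$, with polynomial $J=-J^*$ and $G$. Let the rows of $F_0$ generate the left annihilator of $G^*$. Eliminating $\lambda$ gives $F_0(f-Je)=0$ and $Ge=0$. These equations have rank $m$ wherever $G$ and $G^*$ have their generic rank. So (a)–(c) hold if $G$ loses rank only in codimension three or more. This covers $\operatorname{div}e=0$ in $\mathbb R^3$, for every $J$.

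### 4.2 The maximal rank case

Suppose that $\Theta=\emptyset$ and that $\nu$ is noncharacteristic. Then $\Lambda\cap R^{2m}$ is a direct summand of $R^{2m}$, and it is free by the Quillen–Suslin theorem. We can therefore take $M_0$ and $M_0^-$ over $R$. On any open set, the solutions of (1) are $w=M_0\ell$ with $\ell=M_0^-w$.

By Lemma 3, $X=X^\vee$. The module $X=R^m/M_eR^m$ is Cohen–Macaulay and is a lattice over $R'$. Hence it is projective over $R'$, and so free. In a basis of $X$ the matrices $A,B,Z_0$ are polynomial and the Gram matrix $S(\sigma)$ is unimodular. Since the columns of $B$ generate $X$ over $R$, the pair $(A(\sigma),B(\sigma))$ is controllable at *every* $\sigma\in\mathbb C^n$.

It follows that equations (7) have full row rank at every $s$, with kernel spanned by the columns of $(M_0,Z_0)$. The corresponding sequence of free $R$-modules is split exact. So on any open set the solutions of (7) are exactly the solutions $w$ of (1), together with
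$$b=W(\partial)w,\qquad W=Z_0M_0^-.$$
By the proof of Lemma 5, system (7) is of the form (5), and linearization preserves its solutions.

Pointwise controllability also shows that (2) is minimal at every $\sigma$. This has two consequences. First, $S(0)$ is the boundary form of the one-variable pair $F(t\nu),E(t\nu)$. Second, the coefficient matrix of $Z_0$ has a polynomial right inverse, so $b|_\Gamma$ can be any test function.

The signature of $S(i\xi)$ is constant. So if $\Sigma_\nu$ is hyperbolic, then $S(0)$ has signature zero. Conversely, if $S(0)$ has signature zero, Proposition 1(ii) gives a basis of $X$ with $S=Q$. Together with Proposition 2, this proves the following.

**Theorem 9.** *Suppose that $[F\ E]$ has rank $m$ on all of $\mathbb C^N$.*

*(i) There is a first-order model (4) whose solutions on every open subset of $\mathbb R^N$ project bijectively onto those of (1). The inverse map is a differential operator.*

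*(ii) For noncharacteristic $\nu$, boundary flows and efforts exist on $\Omega_\nu$ if and only if the boundary form of the one-variable pair $F(t\nu),E(t\nu)$ has signature zero. In that case they can be chosen as $(f_\partial,e_\partial)=W(\partial)(f,e)|_\Gamma$ with $W$ polynomial, and every pair of test functions on $\Gamma$ is attained.*

**Remark 10.** Van der Schaft and Maschke (2021, §4.1) conjecture that every pair can be represented by a skew-adjoint operator with effort constraints. With the given flows and efforts this fails for the scalar structure $e=df/dz$. Every $e$ occurs, so $G=0$, but $f$ is not a differential expression in $e$. Theorem 9(i) gives a substitute: once internal variables are allowed, a first-order operator and constant constraints suffice.

## 5. Boundary flows and efforts without the maximal rank assumption

Now let $\nu\neq0$ be arbitrary. Call the structure **balanced** on $\Omega_\nu$ if $\Sigma_\nu(i\xi)$ has signature zero for almost all real $\xi$. This is the one-dimensional test, applied at each tangential frequency.

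**Theorem 11.** *Consider a coprime pair (1) on any half-space $\Omega_\nu\subset\mathbb R^N$.*

*(i) Some direct sum of copies of the structure has boundary flows and efforts if and only if the structure is balanced. In that case $2^{N-2}$ copies suffice. In particular, for $N=2$ balance is necessary and sufficient.*

*(ii) For $N=3$, boundary flows and efforts exist if and only if the structure is balanced and every self-conjugate irreducible $\pi$ has even order in $\det\Sigma_\nu$.*

*(iii) If $q=m$ and $\nu$ is generic, the parity condition in (ii) does not depend on $\nu$. It holds if and only if $\operatorname{coker}[F\ E]$ has even length at every prime $P=P^*$ of height two.*

*Proof.* (i) Necessity follows from Proposition 2 by taking signatures. Suppose that $\Sigma_\nu=\langle a_1,\dots,a_r\rangle$ is balanced. Then $r$ is even, so
$$\varphi=\langle1,-\tau\rangle\otimes\langle a_1,\dots,a_r\rangle\in\mathbf I^2.$$
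At an ordering of $k_0$ with $\tau>0$, the signature of $\varphi$ is zero. An ordering with $\tau<0$ extends to $k_0(\sqrt{-\tau})=\mathbb R(\xi)$, where $\sigma=i\xi$. By the Artin–Lang theorem, the signs of the $a_j$ at this ordering are attained on a nonempty open set of real $\xi$. So the signature is again zero.

By (Q2), $\varphi$ is torsion. Since $2^{n-1}\varphi\in\mathbf I^{n+1}$, this multiple vanishes by (Q3). Now apply (Q1) and Proposition 2.

(ii) Put $a=(-1)^{r/2}\det\Sigma_\nu$. If $\Sigma_\nu$ is hyperbolic, then $a=cc^*$ with $c\in k$, which gives the parity condition. Conversely, parity and $a=a^*$ imply $a=\pm cc^*$, and balance forces the plus sign. Modulo $\mathbf I^3$ we have $\varphi\equiv\langle1,-\tau\rangle\otimes\langle1,-a\rangle$, and this form is hyperbolic because $a$ is a norm. So $\varphi$ is a torsion element of $\mathbf I^3$, and it vanishes by (Q3).

(iii) For self-conjugate $\pi$, the order of $\det\Sigma_\nu$ is congruent modulo two to the length of $(X^\vee/X)_\pi$. By Lemma 3 and genericity, a nonzero such length is the length of $\operatorname{coker}[F\ E]$ at the unique prime $P$ of its support over $\pi$. As in Lemma 4, $P=P^*$. Conversely, each such $P$ contracts to a self-conjugate $\pi$. ∎

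### 5.1 Rossby waves

Consider the scalar structure
$$\Delta f=\partial_1e,\qquad\text{with image representation}\qquad f=\partial_1\psi,\quad e=\Delta\psi. \tag{9}$$
Setting $f=-\dot e$ gives the linear Rossby wave equation $\Delta\dot\psi+\partial_1\psi=0$, with the enstrophy $\frac12\int e^2$ as Hamiltonian. Every real $\nu\ne0$ is noncharacteristic.

Suppose that $\Omega$ is given by $z_1<\gamma(y)$ near the compact support of $\psi$, where $y=(z_2,\dots,z_N)$. Let $u$ and $v$ be the boundary values of $\psi$ and $\partial_1\psi$. Integration of Rellich's identity
$$2\,\partial_1\psi\,\Delta\psi=2\operatorname{div}(\partial_1\psi\,\nabla\psi)-\partial_1|\nabla\psi|^2$$
gives
$$2\int_\Omega ef=\int\big(\rho v^2-|\nabla_yu|^2\big)\,dy,\qquad \rho=1+|\nabla\gamma|^2. \tag{10}$$

**Theorem 12.** *Let $N\ge3$.*

*(i) The structure (9) is balanced on every half-space with $\nu_1\ne0$. A direct sum of $j$ copies has boundary flows and efforts there if and only if $2^{\lceil\log_2(N-1)\rceil}$ divides $j$. In particular, the number $2^{N-2}$ in Theorem 11 is optimal for $N=3,4$, and (9) has no first-order model without hidden waves.*

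*(ii) Let $\Omega$ be a bounded domain with smooth boundary $\Gamma$. Suppose that $f_\partial,e_\partial$ are obtained from $\psi$ by linear differential operators with smooth real coefficients, and that $\int_\Omega ef=\int_\Gamma e_\partial^\top f_\partial$ for all $\psi\in C^\infty(\overline\Omega)$. Then $f_\partial,e_\partial$ are not independent: on some open part of $\Gamma$ they satisfy a nontrivial linear differential relation, valid for all $\psi$.*

*Proof.* (i) By (10), $\pm\Sigma_\nu\cong\langle1,\sigma_1^2+\dots+\sigma_n^2\rangle$, which is balanced. Put $u_i=\sigma_i/\sigma_1$ and $\omega=1+u_2^2+\dots+u_n^2$. The quadratic form in (Q1) is then $\langle1,-\tau\rangle\otimes\langle1,-\omega\rangle$.

We use three classical results from Scharlau (1985). By Springer's theorem for the $\tau$-adic valuation, this form has the same additive order as $\langle1,-\omega\rangle$ over $\mathbb R(u_2,\dots,u_n)$. By Pfister's theory of multiplicative forms, that order is the least $2^i$ for which $\omega$ is a sum of $2^i$ squares. By Cassels' theorem, $\omega$ is not a sum of fewer than $n=N-1$ squares. This proves the divisibility statement.

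In particular $\Sigma_\nu$ is balanced but not hyperbolic, so it is not congruent to a constant matrix. Theorem 7 then excludes a model without hidden waves.

(ii) Work near a point of $\Gamma$ where $z_1$ is maximal, so that (10) applies, and absorb the surface density into $e_\partial$. Write $(f_\partial,e_\partial)$ as a matrix $W$ of tangential operators applied to $(u,v,\partial_1^2\psi|_\Gamma,\dots)$. These traces can be prescribed freely, so
$$W^*QW=\operatorname{diag}(\Delta_y,\rho,0,\dots,0),$$
where $*$ now denotes the formal adjoint.

Choose a maximal filter of nonempty open subsets of the patch. A smooth function either vanishes identically on some member of the filter, or vanishes nowhere on some member. So the germs along the filter form a differential field. The differential operators over this field form an Ore domain, and $*$ extends to its skew field of fractions.

If there is no differential relation, then $W$ is surjective over this skew field. Hence $\operatorname{diag}(\Delta_y,\rho)$ is congruent to $Q$, and has an isotropic vector. Clearing denominators on the right gives nonzero scalar operators $L_1,L_2$ with
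$$L_1^*\Delta_yL_1+L_2^*\rho L_2=0$$
on some open set. Their real principal symbols $l_1,l_2$ satisfy
$$(\sigma_1^2+\dots+\sigma_n^2)\,l_1^2=\rho\,l_2^2 .$$
At a point where $l_1\ne0$ this is impossible, because $\sigma_1^2+\dots+\sigma_n^2$ is irreducible over $\mathbb R$ for $n\ge2$. ∎

## 6. Conclusions

On a half-space, the boundary theory of a coprime differential operator Dirac structure is governed by a Hermitian form over the field of tangential symbols. For generic normals this form can be made constant exactly when the structure has a first-order model without hidden waves. With maximal rank and a noncharacteristic normal, the one-dimensional signature test for flows and efforts stays exact. In general it stays exact in the plane, when applied at each tangential frequency, and in higher dimensions only after taking copies.

The existence results for independent boundary variables concern flat boundaries. For curved boundaries, Theorem 9(i) supplies a first-order power balance and Theorem 12(ii) shows that the obstruction persists, but a complete criterion remains open.
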